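# Compressed Motion Sensing Without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressed motion sensing, one undersampling tomographic sensor observes moving particles at two points in time. Existing guarantees require the particles to be sparse enough to be reconstructed. We show that the motion can be recovered without this requirement, and we determine how smooth it has to be. The sensor consists of three orthogonal projections with $d\times d$ pixels, and the particles form a Poisson process. The motion is an unknown volume-preserving map, $C^1$-close to the identity, of Hölder smoothness $\beta$. If $\beta>3$, a polynomial-time estimator recovers it in the interior of the volume with error $d^{-3\beta/(2\beta+3)+\varepsilon}$, a vanishing fraction of a voxel. This holds at every density of at least $d$ particles per unit volume, and in the Gaussian limit of infinite density. For densities of at least $d^{10}$ and in the Gaussian limit, we prove that this exponent is optimal, and that for $\beta<3$ every estimator has worst-case error at least a fixed negative power of $\log d$. Hence the best error exponent valid at all these densities jumps from $0$ to $1$ at $\beta=3$.

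## 1 Introduction

**Overview, Motivation.** Dalitz, Petra and Schnörr [10] consider the measurements
$$b=AX,\qquad b'=AY, \tag{1}$$
where $X$ lists the particles in a grid of $d^3$ voxels, $Y$ arises from $X$ by an unknown motion, and $A$ sums along the three coordinate directions. They ask what the second frame gains, and how the motion can be found. Their guarantee holds below a critical sparsity, which their formulas place at order $d^{9/5}$ particles. It also relies on the existence of a transport cost adapted to the true motion.

In fluid dynamics the motion is the quantity of interest, and the particles only serve to make it visible. We therefore ask whether it can be sensed when the particles cannot be reconstructed, even when every pixel is covered many times.

We use the following model. Let $\delta=1/d$, and divide $\Omega=[0,1)^3$ into voxels of side $\delta$. Let $\pi_i$ delete the $i$-th coordinate. A *ray* of camera $i$ is a row of $d$ voxels in direction $i$, and its image under $\pi_i$ is its *pixel*. The particles form a Poisson process $N$ of known intensity $s$ on $\mathbb R^3$ and are moved by a map $\varphi$. For every ray $p$ we observe
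$$b_p=N(p),\qquad b'_p=N(\varphi^{-1}p). \tag{2}$$
This is (1), with $X,Y$ the voxel counts. We write $s=\infty$ for the model in which $N$ is replaced by Gaussian white noise $W$, the limit of $(N-s\,\mathrm{vol})/\sqrt s$. It describes a dense random texture.

The motion belongs to the class $\mathcal F_\beta(L)$ of volume-preserving $C^1$ diffeomorphisms $\varphi=\mathrm{id}+w$ of $\mathbb R^3$ with
$$\sup|w|\le\tfrac1{10},\qquad \sup\|Dw\|\le\tfrac1{10},\qquad \|w\|_{C^\beta}\le L .$$
The $C^\beta$ norm bounds the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constants of the highest ones. Displacements may be as large as $d/10$ voxels. Errors are measured on $\Omega_0=[\frac14,\frac34]^3$.

**Theorem 1.** *Let $\beta,L,\varepsilon>0$ and $\rho=3\beta/(2\beta+3)$. There are $c,C>0$ such that the following holds for all sufficiently large $d$.*

*(a) If $\beta>3$ and $d\le s\le\infty$, there is an estimator, using $d^{O(1)}$ arithmetic operations, with*
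$$\sup_{\varphi\in\mathcal F_\beta(L)}\mathbb E\|\hat\varphi-\varphi\|_{L^\infty(\Omega_0)}\le Cd^{-\rho+\varepsilon}.$$

*(b) If $\beta>3$ and $d^{10}\le s\le\infty$, every estimator satisfies*
$$\sup_{\varphi\in\mathcal F_\beta(L)}\mathbb E\|\hat\varphi-\varphi\|_{L^1(\Omega_0)}\ge cd^{-\rho}.$$

*(c) If $\beta<3$ and $d^{10}\le s\le\infty$, every estimator satisfies*
$$\sup_{\varphi\in\mathcal F_\beta(L)}\mathbb E\|\hat\varphi-\varphi\|_{L^1(\Omega_0)}\ge(\log d)^{-C}.$$

Since $\rho>1$ for $\beta>3$, the theorem says that:

1. above smoothness three there is no upper limit on the seeding density, and the motion is determined to a fraction of a voxel;
2. below smoothness three no polynomial rate holds uniformly in the density, however much computation is spent;
3. the minimax error, maximized over $s\ge d$, is $d^{-\rho+o(1)}$ for $\beta>3$ and $d^{-o(1)}$ for $\beta<3$.

A count explains the threshold. About $d^3$ pairs of rays, one from each frame, share particles. Each pair has correlation of order $1/d$, whatever the density, so the squared correlations sum to order $d$. Describing a $C^\beta$ map to one voxel takes about $d^{3/\beta}$ parameters. The two numbers agree at $\beta=3$. Part (c) shows that coarser accuracy is no easier, because fine-scale motion hides the coarse-scale motion.

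**Related Work.** The analysis in [10] extends the static sparse recovery guarantees of [16]. Guarantees for particles on straight trajectories appear in [1, 13], a parametric motion model is studied in [7], and worst-case hardness of tomographic tracking is proved in [2]. The practical methods [15, 17] use motion to raise the admissible density. All these works reconstruct individual particles. Minimax rates for transport maps between unlabelled snapshots are given in [14], where the full particle positions are observed.

Correlating projections without reconstructing the volume is an experimental idea. It goes back to the crossed-beam technique [12], and underlies tomographic X-ray velocimetry [11] and X-ray rheography [5]. We know of no nonparametric recovery guarantee or impossibility result for such data. Our estimator correlates *different* cameras at *different* times, which resolves the position along the line of sight.

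Several tools are borrowed. The search over polynomial strips resembles filament detection [4]. Bounding a likelihood ratio through the overlap of two random objects is a standard method, used for paths in [3]. Lemma 5(b) adapts Córdoba's $L^2$ argument for tubes [9]. For Fano's inequality and the Varshamov–Gilbert bound we refer to [18].

Below, $c,C$ denote positive constants depending only on $\beta,L,\varepsilon$, and $d$ is large.

## 2 Motion Recovery Guarantees

In this section we prove Theorem 1(a). We may assume $\varepsilon<\rho-1$.

**Mixed Coordinates.** Fix a cyclic ordering $(i,j,k)$ of $(1,2,3)$ and set
$$\Theta(x)=x+w_i(x)e_i,\qquad f=w_k\circ\Theta^{-1}. \tag{3}$$
Then $\Theta$ is a diffeomorphism, $|\nabla f|\le1/9$ and $\|f\|_{C^\beta}\le C$. The Jacobian $J=\det D\Theta^{-1}$ is $C$-Lipschitz and lies in $[\frac12,2]$. Consider a particle at $x$ and put $z=\Theta(x)$. Camera $i$ sees it at $(z_j,z_k)$ in the first frame. Camera $j$ sees it at $(z_i,z_k+f(z))$ in the second.

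Let $p$ be a ray of camera $i$ with pixel centre $(p_j,p_k)$, and $q$ a ray of camera $j$ with pixel centre $(q_i,q_k)$. Let $z_{pq}$ be the point whose coordinates $i,j,k$ are $q_i,p_j,p_k$, and let $\Delta_{pq}=q_k-p_k$. Write $[t]$ for the centre of the grid interval containing $t$, and apply this coordinatewise to points. The pair $(p(z),q(z))$ that records our particle satisfies
$$z_{pq}=[z],\qquad \Delta_{pq}=[z_k+f(z)]-[z_k],\qquad |\Delta_{pq}-f([z])|\le2\delta. \tag{4}$$

**Windowed Correlations.** Put
$$h=d^{-3/(2\beta+3)},\qquad \vartheta=(dh^3)^{-1/2}=d^{1-\rho}.$$
Then $h^\beta=\delta\vartheta=d^{-\rho}$, $\delta^2/h\le h^\beta$ and $hd\to\infty$. Let $z^0$ be the centre of a voxel meeting $[0.15,0.85]^3$. Let $B$ be a cube of voxels centred at $z^0$, with side between $h$ and $2h$.

Call a matrix $M=(M_{pq})$ *admissible* if $|M_{pq}|\le1$, if $M_{pq}=0$ unless $z_{pq}\in B$, and if each row and column has $O(hd)$ nonzero entries. It then has $O((hd)^3)$ nonzero entries in total. Define
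$$Z(M)=\frac1s\sum_{p,q}M_{pq}(b_p-s\delta^2)(b'_q-s\delta^2),$$
and $Z(M)=\sum M_{pq}b_pb'_q$ if $s=\infty$. For $z\in B$, both $\Theta^{-1}z$ and $\varphi(\Theta^{-1}z)$ lie in $\Omega$. Hence
$$\mathbb EZ(M)=\sum_{p,q}M_{pq}\,\mathrm{vol}(p\cap\varphi^{-1}q)=\int_BM_{p(z)q(z)}\,J(z)\,dz. \tag{5}$$

**Lemma 1.** *For admissible $M$, $d\le s\le\infty$ and even $n$,*
$$\mathbb E|Z(M)-\mathbb EZ(M)|^n\le C_n(h^3\vartheta)^n .$$

*Proof.* Let $s<\infty$. Put $m(x,x')=M_{pq}$ if $x\in p$ and $\varphi(x')\in q$, and $m=0$ otherwise. With $\mu=Csh^3\vartheta$ for a large $C$, admissibility and $s\ge d$ give $\mu\ge1$ and
$$s^2\!\iint|m|\le\frac{Cs^2h^3}{d}\le\mu^2,\qquad s\!\int|m(x,x)|\,dx\le Csh^3\le\mu^2 .$$
Moreover, the integral of $s|m|$ over either variable is at most $Csh/d\le\mu$.

The joint cumulant of $N(E_1),\dots,N(E_r)$ is $s\,\mathrm{vol}(E_1\cap\dots\cap E_r)$. By the moment–cumulant formula, $\mathbb E(sZ-s\mathbb EZ)^n$ is a sum over partitions of $2n$ slots, which come in $n$ pairs. Because of the centring, no block is a singleton and no block equals one of the pairs. Regard the blocks as vertices and the pairs as edges of a multigraph. A connected component with $v$ vertices and $e$ edges contributes the factor
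$$s^v\int\prod_{\text{edges }ab}m(x_a,x_b)\,dx_1\cdots dx_v .$$
All degrees are at least two, so $e\ge v$.

If $v=1$, then $e\ge2$ and the factor has modulus at most $\mu^2\le\mu^e$. If $v\ge2$, bound the edges outside a spanning tree by $1$, and integrate out leaves until one edge remains. This gives $\mu^{v-2}\mu^2\le\mu^e$. Every partition thus contributes at most $\mu^n$ in modulus.

For $s=\infty$, apply the same argument to $\sqrt d\,W$ with $d$ in place of $s$. Only blocks of size two occur. □

**The Estimator.** A *candidate* is a polynomial $u$ in $z-z^0$ of degree less than $\beta$, with coefficients in $\delta^2\mathbb Z\cap[-C,C]$ and $|\nabla u(z^0)|\le1/4$. There are $d^{O(1)}$ candidates, and each has $|\nabla u|\le1/2$ on $B$. Rounding the Taylor polynomial of $f$ gives a candidate $u^*$ with $|u^*-f|\le C(h^\beta+\delta^2)\le\delta$ on $B$. Set
$$M^{u,\tau}_{pq}=\mathbf 1\{z_{pq}\in B,\ |\Delta_{pq}-u(z_{pq})|\le\tau\delta\}.$$
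For fixed $\tau$ this matrix is admissible. Indeed, $p$ and $q_i$ leave $O(1)$ choices for $q_k$. Likewise $q$ and $p_j$ leave $O(1)$ choices for $p_k$, since $z_k+u(z)$ increases in $z_k$ at rate at least $1/2$.

Let $g(z)$ be the vector of monomials of degree less than $\beta$ in $(z-z^0)/h$. In each window we perform two steps.

1. Choose a candidate $\hat u$ that maximizes $Z(M^{u,3})$.
2. With $M=M^{\hat u,\tau}$ and $\tau=C_1+2$, where $C_1$ is the constant in Lemma 2, solve
$$Z(Mgg^\top)\,\hat\alpha=Z(Mg\Delta). \tag{6}$$

In (6), $Z$ is applied to each component, and the weights are evaluated at $z_{pq}$ and $\Delta_{pq}$. If the system is singular, put $\hat\alpha=0$. On the central voxel of $B$, let $\hat f$ be $\hat\alpha^\top g$ truncated to $[-\frac1{10},\frac1{10}]$.

Let $F=\alpha^\top g$ be the Taylor polynomial of $f$ at $z^0$, so that $|F-f|\le Ch^\beta$ on $B$. We apply Lemma 1, in all windows, to the matrices $M^{u,3}$ and to the components of $M^{u,\tau}gg^\top$. For those $u$ with $|u-f|\le C_1\delta$ on $B$, we also apply it to the components of $M^{u,\tau}g\,(\Delta-F)/(C\delta)$. These are $d^{O(1)}$ deterministic admissible matrices. By Markov's inequality with $n$ large, there is an event $\mathcal E$ of probability at least $1-d^{-2}$ on which all of them satisfy
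$$|Z-\mathbb EZ|\le h^3\vartheta d^\varepsilon=o(h^3). \tag{7}$$

**Lemma 2.** *On $\mathcal E$ we have $|\hat u-f|\le C_1\delta$ on $B$, where $C_1$ depends only on $\beta$.*

*Proof.* By (4) and (5), $\mathbb EZ(M^{u^*,3})=\int_BJ=:V\ge\mathrm{vol}(B)/2$. By (7) and maximality, the integral (5) for $M^{\hat u,3}$ is at least $V/2$. So $M^{\hat u,3}_{p(z)q(z)}=1$ on a subset of $B$ of relative measure at least $1/8$. There $|\hat u-u^*|([z])\le6\delta$, and hence $|\hat u-u^*|(z)\le7\delta$.

The Remez inequality [6] bounds a polynomial of fixed degree on a cube by a constant times its supremum on any subset of relative measure at least $1/8$. Together with $|u^*-f|\le\delta$, this proves the claim. □

**Lemma 3.** *On $\mathcal E$ we have $|\hat f-f|\le Cd^{-\rho+\varepsilon}$ on $[0.15,0.85]^3$.*

*Proof.* Fix a candidate $u$ with $|u-f|\le C_1\delta$ on $B$, and let $M=M^{u,\tau}$. By (4), $M_{p(z)q(z)}=1$ for all $z\in B$. Put
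$$H=Z(Mgg^\top),\qquad e=Z(Mg\,(\Delta-F)).$$
By (5), $\mathbb EH=\int_Bg([z])g([z])^\top J\,dz\succeq ch^3I$. So $\|H^{-1}\|\le Ch^{-3}$ on $\mathcal E$.

To bound $\mathbb Ee$, let $\omega(t)=[t]-t$. By (4) and Taylor's formula,
$$\Delta_{p(z)q(z)}-F([z])=\omega(z_k+f(z))-\omega(z_k)-\sum_l\partial_lf(z)\,\omega(z_l)+O(h^\beta+\delta^2).$$
This quantity is $O(\delta)$, so replacing $g([z])$ by $g(z)$ in (5) costs $O(\delta^2h^2)$.

Each term containing $\omega$ then has the form $\int_B\omega(\Psi)\,a\,dz$. Here $a$ is bounded and $C/h$-Lipschitz, $\Psi$ has bounded second derivatives, and $\partial_l\Psi\ge8/9$ for some $l$. The function $\omega$ has a primitive bounded by $\delta^2$. Integration by parts in $z_l$ therefore bounds the term by $C\delta^2h^2$. Altogether,
$$|\mathbb Ee|\le Ch^3(h^\beta+\delta^2/h)\le Ch^{3+\beta}.$$
By (7), $|e-\mathbb Ee|\le C\delta h^3\vartheta d^\varepsilon=Ch^{3+\beta}d^\varepsilon$.

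These bounds hold on $\mathcal E$ for all such $u$ simultaneously, and so for $\hat u$ by Lemma 2. Now (6) gives $\hat\alpha-\alpha=H^{-1}e=O(h^\beta d^\varepsilon)$. □

*Proof of Theorem 1(a).* Carry out the construction for the three cyclic orderings. Write $f_k$ for the function (3), and $i(k)$ for the corresponding index $i$. For $x\in\Omega_0$, the vector $w(x)$ is a fixed point of
$$v\mapsto\big(f_k(x+v_{i(k)}e_{i(k)})\big)_{k=1,2,3}.$$
This map is a $1/9$-contraction of $[-\frac1{10},\frac1{10}]^3$ in the maximum norm. Replace $f_k$ by $\hat f_k$, iterate $\lceil\log d\rceil$ times from $0$, and call the result $\hat\varphi(x)-x$. Its error in the maximum norm is at most $\frac98\max_k\sup|\hat f_k-f_k|+d^{-2}$.

Lemma 3 bounds this error outside an event of probability $3d^{-2}$. On that event the error is at most a constant, and $\rho<2$. The numbers of windows, candidates and pixel pairs are polynomial in $d$. □

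*Remark 1.* The points $\hat\varphi(x)$ and $\varphi(x)$ lie in the same voxel for all $x\in\Omega_0$ outside a set of expected volume $O(d^{1-\rho+\varepsilon})$. In this sense the virtual sensor of [10] can be learned from the data. The particles need not be recoverable. For $s=d^3$, say, $X$ has entropy of order $d^3$, while the data have entropy $O(d^2\log d)$.

## 3 Correlation Between the Two Frames

We now prepare the lower bounds. In this section $s=\infty$, $\beta>2$ and, without loss of generality, $L\le1$. Let $\Omega^+=[-1,2]^3$.

**A Reference Flow.** We work near a flow that has a drift and twists every family of rays against every other.

**Lemma 4.** *There are a smooth volume-preserving map $\varphi_*$, a constant $\kappa>0$ and a $C^\beta$-ball around $\varphi_*$ with the following property. The volume-preserving maps in the ball form a set $\mathcal U\subset\mathcal F_\beta(L)$, and every $\varphi\in\mathcal U$ satisfies:*

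*(G1) $\varphi_k(x)\ge x_k+\kappa$ on $\overline\Omega$ for all $k$.*

*(G2) All entries of $D\varphi$ and $(D\varphi)^{-1}$ have modulus at least $\kappa$ on $\Omega^+$.*

*(G3) For each $(i,j)$ there is an ordering $(m,n)$ of the two indices other than $j$, independent of $\varphi$, such that $\sigma=\partial_i\varphi_n/\partial_i\varphi_m$ satisfies $|\nabla\sigma\cdot(D\varphi)^{-1}e_j|\ge\kappa$ on $\Omega^+$.*

*Proof.* With indices modulo 3, the field
$$v_k=1+3x_{k+1}+3x_{k+2}+x_{k+1}x_{k+2}+\tfrac12x_{k+2}^2$$
is divergence-free. Cut off a vector potential of $v$ outside a neighbourhood of $\Omega^+$, and let $\varphi_*$ be the time-$\eta$ flow of its curl. Then $\varphi_*=\mathrm{id}+\eta v+O(\eta^2)$ in $C^2(\Omega^+)$.

We have $v_k\ge1$ on $\overline\Omega$, and the off-diagonal entries of $Dv$ are at least $1$ on $\Omega^+$. This gives (G1) and (G2) for small $\eta$.

If $i\ne j$, take $m=i$. Then $\sigma=\eta\,\partial_iv_n+O(\eta^2)$ in $C^1$, and $\partial_j\partial_iv_n=1$. If $i=j$, take $m=i-1$ and $n=i+1$. Then
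$$\sigma=\frac{3+x_{i+2}+x_i}{3+x_{i+1}}+O(\eta)\quad\text{in }C^1,$$
and the derivative of the fraction in $x_i$ is at least $1/5$. Since $(D\varphi_*)^{-1}e_j=e_j+O(\eta)$, (G3) follows.

Fix a small $\eta$. After $\kappa$ is decreased, all conditions persist under small perturbations in $C^\beta$. □

**The Cross-Covariance.** Let $P_i$ be the orthogonal projection in $L^2(\mathbb R^3)$ onto the span of the indicators of the rays of camera $i$. These projections commute. Put $S=P_1+P_2+P_3$, and let $P$ be the projection onto the range of $S$. The nonzero eigenvalues of $S$ are at least $1$, and
$$P=S-E,\qquad E=P_1P_2+P_2P_3+P_3P_1-P_1P_2P_3 .$$
Let $U$ be the unitary operator $F\mapsto F\circ\varphi$. In an orthonormal basis of the range of $P$, the data form a centred Gaussian vector with covariance
$$\begin{pmatrix}I&K\\K^\top&I\end{pmatrix},\qquad K=PUP .$$
We denote its law by $\mathbb P_\varphi$, and the law with $K=0$ by $\mathbb Q$.

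The operator $G^{ij}=P_iUP_j$ has matrix entries $G_{pq}=d^2\,\mathrm{vol}(p\cap\varphi^{-1}q)$. With the pseudoinverse $S^+$, which has norm at most $1$,
$$K=S^+\Big(\sum_{i,j}G^{ij}\Big)S^+. \tag{8}$$

For given $(i,j)$ and $u\in[0,1]^2$, let
$$\Gamma_u=\pi_j\varphi\big(\{x\in\overline\Omega:\pi_ix=u\}\big).$$
By (G2), this curve is the graph of a function $g_u$ of the $m$-th coordinate on an interval $I_u$. Its slope is $\sigma$, and $|\sigma|\le C$. We record two facts for $\varphi\in\mathcal U$.

- Along each line in $p$, the coordinate $\varphi_m$ changes at rate at least $\kappa$. Hence $G_{pq}\le\delta/\kappa$.
- If $G_{pq}>0$, then the pixel of $q$ lies within $C\delta$ of $\Gamma_u$ for every $u$ in the pixel of $p$. Hence each row of $G^{ij}$ has $O(d)$ nonzero entries.

We write $\|\cdot\|_2$ and $\|\cdot\|_4$ for Schatten norms. Primes mark the objects that belong to a second map $\varphi'$.

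**Lemma 5.** *For $\varphi,\varphi'\in\mathcal U$:*

*(a) $\|K\|\le1-c$.*

*(b) $\|K\|_4^4\le C\log d$.*

*(c) $\|K-K'\|_2^2\le Cd^3\|\varphi-\varphi'\|_\infty^2$.*

*(d) $\operatorname{tr}(KK'^\top)\le C+Cd\sum_{i,j}\mathrm{vol}\{x\in\Omega:\operatorname{dist}(\pi_j\varphi(x),\Gamma'_{\pi_ix})\le C\delta\}$.*

*Proof.* (a) Let $F,F'$ be in the range of $P$, and let $O=\Omega\setminus[0,1-\kappa)^3$. By (G1), $UF'$ vanishes on $O$.

On $\Omega$, the function $F$ is a sum of three functions, each independent of one coordinate. So its alternating sum over the corners of any axis-parallel box vanishes. Take the box with opposite corners $x\in\Omega$ and $z\in[1-\kappa,1)^3$. This expresses $F(x)$ through seven values of $F$ on $O$. Squaring, averaging over $z$ and integrating over $x$ gives $\|F\|^2\le49\kappa^{-3}\|F\mathbf 1_O\|^2$. Hence
$$|\langle F,UF'\rangle|\le(1-\kappa^3/49)^{1/2}\|F\|\|F'\| .$$

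(b) By (8) it suffices to treat one block $G=G^{ij}$. Let $p\ne p'$ have pixel centres $u,u'$. Put $\varrho=|u-u'|$ and $D=g_u-g_{u'}$ on $I=I_u\cap I_{u'}$. We claim that
$$|D|+|\dot D|\ge c\varrho,\qquad|\dot D|\le C\varrho\quad\text{on }I. \tag{9}$$

Let $x,x'$ lie on the lines over $u,u'$, with $y=\varphi(x)$, $y'=\varphi(x')$ and $y_m=y'_m$. Then $D=y_n-y'_n$ and $\dot D=\sigma(x)-\sigma(x')$ at this abscissa. By (G2), $|x-x'|\le C\varrho$, which gives the second bound.

On $[-0.1,1.1]^3$ the function $\sigma\circ\varphi^{-1}$ is $C$-Lipschitz. By (G3), its derivative in direction $j$ has modulus at least $\kappa$. Therefore $\kappa|y_j-y_j'|\le|\dot D|+C|D|$. As $\varrho\le C|y-y'|$, the first bound follows.

Next, let $0<t\le c\varrho/4$, with $c$ from (9). On each component of $\{|D|<c\varrho/2\}$, the function $D$ is monotone with $|\dot D|\ge c\varrho/2$. A component that meets $\{|D|\le t\}$ either equals $I$ or has length bounded below by a constant. There are thus $O(1)$ such components, and $\{|D|\le t\}$ has length at most $Ct/\varrho$. For larger $t$ this bound is trivial.

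If $G_{pq}G_{p'q}>0$, the pixel of $q$ is within $C\delta$ of both curves. There are $O(1)$ such pixels whose abscissa is within $C\delta$ of an endpoint of $I_u$ or $I_{u'}$. For any other such pixel, its interval of abscissae lies in $\{|D|\le C\delta\}$, and each interval carries $O(1)$ such pixels. So there are at most $C/\varrho$ rays $q$ in total.

Including the case $p=p'$, we obtain $(GG^\top)_{pp'}\le C\delta^2/(\delta+|u-u'|)$. Hence
$$\|G\|_4^4=\sum_{p,p'}(GG^\top)_{pp'}^2\le C\sum_{p,p'}\frac{\delta^4}{(\delta+|u-u'|)^2}\le C\log d .$$

(c) Let $a=\|\varphi-\varphi'\|_\infty$. If exactly one of $\varphi(x),\varphi'(x)$ lies in $q$, then $\varphi(x)$ is within $a$ of one of the six planes bounding $q$. By (G2), such points $x$ occupy length at most $12a/\kappa$ on each line in $p$. So $|G_{pq}-G'_{pq}|\le12a/\kappa$. There are $O(d^3)$ nonzero entries, and (8) gives the claim.

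(d) We have
$$\operatorname{tr}(KK'^\top)=\operatorname{tr}(SUSU'^*)-\operatorname{tr}(SUEU'^*)-\operatorname{tr}(EUPU'^*). \tag{10}$$
Let $Q$ be a product of two different projections $P_l$. It projects onto the span of the indicators of $d$ parallel slabs of width $\delta$. The matrices of $P_iUQ$ and $QUP_j$ have $d^3$ entries. Each entry is $d^{3/2}$ times the volume of the part of a ray that $\varphi$, respectively $\varphi^{-1}$, maps into a slab. By (G2), this volume is at most $\delta^3/\kappa$.

Hence $\|P_iUQ\|_2$ and $\|QUP_j\|_2$ are at most $1/\kappa$. Since $P\preceq S$, also $\|QUP\|_2\le C$. The same bounds hold for the smaller projection $P_1P_2P_3$. By Cauchy–Schwarz, the last two terms in (10) are $O(1)$.

The first term equals $\sum_{i,j}\sum_{p,q}G^{ij}_{pq}G'^{ij}_{pq}$. For each $(i,j)$,
$$\sum_{p,q}G_{pq}G'_{pq}\le\frac d\kappa\sum_{p,q:\,G'_{pq}>0}\mathrm{vol}(p\cap\varphi^{-1}q).$$
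The sets on the right are disjoint, and they lie in the set described in (d). □

**Corollary 1.** *For $\varphi,\varphi'\in\mathcal U$,*
$$\mathrm{KL}(\mathbb P_\varphi\|\mathbb P_{\varphi'})\le Cd^3\|\varphi-\varphi'\|_\infty^2,\qquad \mathbb E_{\mathbb Q}\Big[\frac{d\mathbb P_\varphi}{d\mathbb Q}\frac{d\mathbb P_{\varphi'}}{d\mathbb Q}\Big]\le d^{C}e^{\operatorname{tr}(KK'^\top)}. \tag{11}$$

*Proof.* By Lemma 5(a), the covariances have spectrum in $[c,2]$. The divergence of the two Gaussians is therefore at most $C\|K-K'\|_2^2$, and Lemma 5(c) applies.

For symmetric matrices $A_1,A_2$ of norm less than one, a Gaussian integral shows that the likelihood ratios of $\mathcal N(0,I+A_1)$ and $\mathcal N(0,I+A_2)$ with respect to $\mathcal N(0,I)$ have inner product $\det(I-A_1A_2)^{-1/2}$. In our case this equals $\det(I-M)^{-1}$ with $M=KK'^\top$. Finally,
$$-\log\det(I-M)=\sum_{n\ge1}\frac{\operatorname{tr}M^n}{n}\le\operatorname{tr}M+C\|M\|_2^2,$$
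and $\|M\|_2^2\le\|K\|_4^2\|K'\|_4^2\le C\log d$. □

## 4 Limits of Motion Estimation

We prove Theorem 1(b) and (c), first for $s=\infty$ and then for particles. We use Fano's inequality in the following form. If $\mathcal N$ laws have divergence at most $D$ from one common law, then every test between them has average error probability at least $1-(D+\log2)/\log\mathcal N$.

**Local Perturbations.** Fix a smooth function $\chi$, supported in $(-\frac12,\frac12)^3$ and equal to $1$ on $[-\frac38,\frac38]^3$. For $|\xi|\le1$, the field $v_\xi(y)=\operatorname{curl}(\chi(y)\,\xi\times y/2)$ is divergence-free and equals $\xi$ on the smaller cube.

Take finitely many cubes $Q$ of a grid of mesh $\ell\le1$, with centres $y_Q$ and vectors $|\xi_Q|\le1$, and take $a\le\ell/16$. The *layer* $\psi$ with these data is the time-one flow of
$$a\sum_Qv_{\xi_Q}\big((y-y_Q)/\ell\big).$$
It preserves volume and maps each cube to itself. On the *core* $\{|y-y_Q|_\infty\le5\ell/16\}$ it is the translation by $a\xi_Q$. Rescaling and the chain rule give
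$$\|\psi-\mathrm{id}\|_\infty\le Ca,\qquad\|\psi\circ\varphi-\varphi\|_{C^\beta}\le Ca\ell^{-\beta}\quad(\varphi\in\mathcal U). \tag{12}$$

For small $\ell$, use the $n\ge c\ell^{-3}$ grid cubes inside $[0.4,0.6]^3$, and put $\xi_Q=\theta_Qe_1$ with $\theta\in\{0,1\}^n$. Let $\varphi_\theta=\psi_\theta\circ\varphi_*$. The Varshamov–Gilbert bound provides at least $2^{n/8}$ words $\theta$ at mutual Hamming distance at least $n/8$. Since $\varphi_*^{-1}([0.4,0.6]^3)\subset\Omega_0$, distinct words of this family satisfy
$$\|\varphi_\theta-\varphi_{\theta'}\|_{L^1(\Omega_0)}\ge c_0a. \tag{13}$$

*Proof of Theorem 1(b) for $s=\infty$.* Take $\ell=d^{-3/(2\beta+3)}$ and $a=c_1\ell^\beta=c_1d^{-\rho}$. For small $c_1$, (12) gives $\varphi_\theta\in\mathcal U$. By (11),
$$\mathrm{KL}(\mathbb P_{\varphi_\theta}\|\mathbb P_{\varphi_*})\le Cd^3a^2=Cc_1^2\ell^{-3}.$$
If $c_1$ is small enough, every test for $\theta$ errs with probability at least $1/2$. By (13), an estimate with error below $c_0a/2$ identifies $\theta$. □

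**Hiding the Motion.** Now let $2<\beta<3$. This suffices for (c), because for $\beta\le2$ the class $\mathcal F_\beta(L)$ contains $\mathcal F_{5/2}(L')$ for some $L'>0$. Choose $\gamma\in(\beta,3)$ and $\lambda\in(1,3/\gamma)$, and put $\zeta=3-\gamma\lambda>0$. With a constant $r$ to be fixed below, define
$$\ell_0=(\log d)^{-r},\qquad\ell_{t+1}=\ell_t^\lambda,\qquad a_t=\ell_t^\gamma .$$
Let $T$ be the least index with $a_{T+1}\le2\delta$. Since $a_t\le2^{-\lambda^t}$, we have $1\le T\le C\log\log d$, with $C$ independent of $r$.

Start from $\varphi^0=\varphi_\theta$, built with $\ell=\ell_0$ and $a=a_0$. For $1\le t\le T$ let $\varphi^t=\Psi_t\circ\varphi^{t-1}$, where $\Psi_t$ is a composition of eight layers of mesh $\ell_t$ and amplitude $a_t$. Their grids are shifted by the eight vectors in $\{0,\ell_t/2\}^3$. Each layer uses all cubes meeting $\Omega^+$, and all vectors $\xi_Q$ are independent and uniform in the unit ball.

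Since $\sum_t\ell_t^{\gamma-\beta}\to0$, (12) shows that all partial compositions lie in $\mathcal U$. The final map $\varphi=\varphi^T$ satisfies
$$\|\varphi-\varphi_\theta\|_\infty\le Ca_1=o(a_0). \tag{14}$$

**Lemma 6.** *There is a constant $C_2$ such that, if $\zeta r\ge C_2+1$, two independent copies $\varphi,\varphi'$ of this random map satisfy*
$$\mathbb E\,e^{\operatorname{tr}(KK'^\top)}\le C\exp\big((\log d)^{C_2}/a_1\big).$$

*Proof.* Fix $\varphi'$ and $(i,j)$. Put $\tau_t=a_{t+1}$ for $t<T$, and $\tau_T=\delta$. For $t\ge1$ we then have $\tau_{t-1}=a_t$ and $a_{t+1}/2\le\tau_t\le a_t/2$. Define
$$E_t=\{x\in\Omega:\operatorname{dist}(\pi_j\varphi^t(x),\Gamma'_{\pi_ix})\le C_3\tau_t\},\qquad V_t=\mathrm{vol}(E_t)/\tau_t .$$
The map $\Psi_t$ moves points by at most $Ca_t$. So for a large constant $C_3$ we have $E_t\subset E_{t-1}$, and $E_T$ contains the set in Lemma 5(d). Also $V_0\le1/a_1$.

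*Conditional mean.* Condition on $\varphi^{t-1}$, and let $y=\varphi^{t-1}(x)$ with $x\in E_{t-1}$. In one of the eight grids, $y$ is within $\ell_t/4$ of a cube centre in the maximum norm. The earlier layers move $y$ by $O(a_t)=o(\ell_t)$, so the point is in the core when that layer is applied. That layer adds an independent vector, uniform in the ball of radius $a_t$. The later layers are independent and preserve volume. Hence $\Psi_t(y)$ has density at most $Ca_t^{-3}$, and it lies in a ball of radius $Ca_t$ around $y$.

The curve $\Gamma'_{\pi_ix}$ is a $C$-Lipschitz graph. The points of that ball whose projection is within $C_3\tau_t$ of the curve therefore have volume at most $Ca_t^2\tau_t$. So $x\in E_t$ with probability at most $C_4\tau_t/\tau_{t-1}$, where we take $C_4\ge1$. Consequently,
$$\mathbb E[V_t\mid\varphi^{t-1}]\le C_4V_{t-1}. \tag{15}$$

*Exponential moments.* Split $V_t=\sum_QV_Q$ according to the cube $Q$ of the unshifted grid that contains $\varphi^{t-1}(x)$. Volume preservation gives
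$$0\le V_Q\le\ell_t^3/\tau_t\le2\ell_0^\zeta .$$
The variable $V_Q$ depends only on the vectors of those cubes that meet the $\ell_t/4$-neighbourhood of $Q$. Colour the cubes by their indices modulo 3. Within each of the 27 colours, the $V_Q$ are conditionally independent.

Apply Hölder's inequality across the colours, the bound $e^x\le1+2x$ on $[0,1]$, and (15). This yields
$$\mathbb E[e^{\omega V_t}\mid\varphi^{t-1}]\le e^{2C_4\omega V_{t-1}}\qquad\text{if }0\le54\,\omega\,\ell_0^\zeta\le1. \tag{16}$$

Let $\omega_0$ be nine times the constant in front of the sum in Lemma 5(d). We have $\omega_0(2C_4)^T\le(\log d)^{C_2}$ for some $C_2$ independent of $r$. If $\zeta r\ge C_2+1$, then (16) can be applied $T$ times, and
$$\mathbb Ee^{\omega_0V_T}\le\exp\big((\log d)^{C_2}/a_1\big).$$
Lemma 5(d) and Hölder's inequality over the nine pairs $(i,j)$ complete the proof. □

*Proof of Theorem 1(c) for $s=\infty$.* Fix $r\ge1$ with $\zeta r\ge C_2+1$. Let $\overline{\mathbb P}_\theta$ be the law of the data, averaged over $\Psi_1,\dots,\Psi_T$. Jensen's inequality, (11) and Lemma 6 give
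$$\mathrm{KL}(\overline{\mathbb P}_\theta\|\mathbb Q)\le\log\mathbb E_{\mathbb Q}\Big(\frac{d\overline{\mathbb P}_\theta}{d\mathbb Q}\Big)^2\le C\log d+(\log d)^{C_2}\ell_0^{\zeta-3}=o(\ell_0^{-3}).$$
There are at least $\exp(c\ell_0^{-3})$ words $\theta$, so every test errs with probability $1-o(1)$. By (13) and (14), an estimate with error below $c_0a_0/4$ identifies $\theta$. The worst-case expected error is therefore at least $ca_0\ge(\log d)^{-3r}$. □

**From Textures to Particles.** We use two classical estimates [8]. A Poisson variable of mean $\nu$ can be coupled with an $\mathcal N(\nu,\nu)$ variable so that the expected distance is at most an absolute constant. It is also within $C/\sqrt\nu$, in total variation, of that normal variable rounded to the nearest integer.

**Lemma 7.** *Let $d^{10}\le s<\infty$. There is a map, independent of $\varphi$, that turns the Gaussian data into data whose law is within $Cd^{-1/2}$ of the law of (2) in total variation, for every $\varphi\in\mathcal U$.*

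*Proof.* Index the voxels by $v\in\{1,\dots,d\}^3$ and define
$$\Lambda e_v=e_v-\bigotimes_{k=1}^3(e_{v_k}-e_d).$$
The tensor products span $\ker A$. Hence $\Lambda$ is the projection along $\ker A$ onto the vectors supported on $\mathcal B=\{v:\text{some }v_k=d\}$. In particular, $AX$ and $\Lambda X$ determine each other linearly. Define $\Lambda'$ and $\mathcal B'$ in the same way with the index $1$ in place of $d$.

Partition $\Omega\cup\varphi^{-1}\Omega$ by the voxels and their preimages. There are $O(d^3)$ cells $E$, and
$$(\Lambda X,\Lambda'Y)=\sum_EN(E)\,h_E$$
with integer vectors $h_E$ of $\ell_1$-norm at most $14$. By (G1), the voxels of $\mathcal B$ miss $\varphi^{-1}\Omega$, and the preimages of the voxels of $\mathcal B'$ miss $\Omega$. These sets are therefore cells, and their vectors $h_E$ are exactly the unit vectors.

So the sum has the form $\Xi_0+\Xi$. Here $\Xi_0$ has at most $6d^2$ independent Poisson entries of mean $\nu=s\delta^3\ge d^7$, and $\Xi$ is an independent integer vector.

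Replacing $N$ by $s\,\mathrm{vol}+\sqrt s\,W$ gives $\tilde\Xi_0+\tilde\Xi$. This is an affine function of the Gaussian data that does not depend on $\varphi$. Round it to the nearest integer vector.

Couple the remaining cells so that $\mathbb E|\Xi-\tilde\Xi|\le Cd^3$. Since $\tilde\Xi_0$ has covariance $\nu I$, replacing $\tilde\Xi$ by $\Xi$ costs at most $Cd^3/\sqrt\nu$ in total variation. Rounding commutes with adding $\Xi$. Replacing the rounded $\tilde\Xi_0$ by $\Xi_0$ costs at most $Cd^2/\sqrt\nu$. Applying $A$ to both parts returns the data (2). □

Both lower bounds were obtained from testing problems supported on $\mathcal U$, with error probability at least $1/2$. By Lemma 7, the error probability is at least $1/3$ for $d^{10}\le s<\infty$. This completes the proof of Theorem 1. □

**The Planar Sensor.** The setting of [10] also includes row and column sums of a $d\times d$ image. There, no degree of smoothness is enough in the Gaussian limit.

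**Proposition 1.** *In the planar version of the model with $s=\infty$, for all $\beta,L>0$, every estimator has worst-case expected $L^1(\Omega_0)$ error at least $c>0$, uniformly in $d$.*

*Proof.* Let $\varphi_*$ be the time-$\eta$ flow of a smooth, compactly supported, divergence-free field that equals $(1+x_2,1+x_1)$ near $[-1,2]^2$. For small $\eta$, the maps $\varphi_*+te_1$ with $0\le t\le\eta$ lie in the class and satisfy (G1) and (G2).

The proof of Lemma 5(a), with rectangles in place of boxes, gives $\|K\|\le1-c$. Each $G^{ij}$ has $d^2$ entries $d\,\mathrm{vol}(p\cap\varphi^{-1}q)\le\delta/\kappa$. Hence $\mathrm{KL}(\mathbb P_\varphi\|\mathbb Q)\le C\|K\|_2^2\le C$. Apply Fano's inequality to a large fixed number of equally spaced values of $t$. □

## 5 Conclusion

Two frames from three orthogonal projections determine a near-identity incompressible motion of smoothness $\beta>3$ to sub-voxel accuracy, at every density $s\ge d$. For $\beta<3$, no polynomial rate holds uniformly over these densities. Thus smoothness three is the threshold above which compressed motion sensing can dispense with sparsity.

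Three questions remain open. We have not treated $\beta=3$. For $\beta<3$, we do not know whether the minimax error in the Gaussian limit stays bounded away from zero. Finally, the lower bounds are proved only for $s\ge d^{10}$ and $s=\infty$. The exponent $10$ comes from the crude coupling in Lemma 7, and we expect the same threshold as soon as each pixel sees many particles.
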